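\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\interior}{int}

\title{Boundary Traps in Optimization With Nonlocal Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlocal gradients replace differentiation by an integral of difference quotients, and they have been proposed as descent directions for non-differentiable objectives on a bounded domain. One expects the points where nonlocal descent stops to approach true minimizers as the kernel concentrates. We determine exactly when this holds for a convex objective, together with its linear perturbations, on a convex domain. It holds at every interior point. It holds at a boundary point if and only if both the domain and the objective are differentiable there. At a smooth boundary point we find a weakened optimality condition that survives in the limit, with its sharp constant. We then show that on every bounded convex domain of dimension at least two, and for every radial kernel, there is a convex objective whose error under small-step projected nonlocal descent stays bounded away from zero, from an open set of starting points, however much the kernel is contracted. The stochastic method is trapped for an exponentially long time. As a stylized example, one linear function on a cube of odd dimension has attractors at half of the vertices. Subtracting a surface integral removes these failures.
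\end{abstract}

\section{Introduction}\label{sec:intro}
A nonlocal derivative is assembled from the values that a function takes around a point. It exists when the classical derivative does not, and it carries a scale parameter through which the classical derivative is recovered. On a domain $\Omega\subset\R^D$ it is natural to use only those neighbors that lie in $\Omega$. This leads to the nonlocal gradient of Mengesha and Spector \cite{menspec},
\begin{equation}\label{eq:grad}
\nabla_nu(x)=D\int_\Omega\frac{u(y)-u(x)}{\|y-x\|^2}\,(y-x)\,\rho_n(y-x)\,dy,
\end{equation}
where the radial probability densities $\rho_n$ concentrate at the origin as $n\to\infty$.

Nagaraj \cite{nagaraj} proposed running gradient descent and stochastic gradient descent with the field \eqref{eq:grad}, as an alternative to subgradient methods. He observes that $\nabla_nu$ is small at an interior minimizer of a smooth function. An algorithm needs the converse, which is the question of this paper.
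\begin{quote}
\emph{If nonlocal descent on a convex function comes to rest at $x_n$, must $x_n$ approach the set of minimizers as $n\to\infty$?}
\end{quote}

For $\Omega=\R^D$, the field \eqref{eq:grad} is the gradient of a mollification of $u$, and all limits of its zeros are minimizers. On a domain the two fields differ appreciably only in a shrinking boundary layer, which the usual localization theorems do not see. A trajectory, however, can spend all of its time in that layer. Consider $u(x)=|x_1|-tx_2$ on the upper half-plane, with $t>0$ small. This function decreases as we move up from the origin. Yet all neighbors of the origin lie above it, and most of them have a larger value of $u$. Indeed $\nabla_nu(0)=(0,\frac1\pi-\frac t2)$ for every $n$, so for $t<2/\pi$ the method pushes against the boundary at every scale.

\subsection{Contributions}
We answer the question for convex Lipschitz objectives on bounded convex domains.
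\begin{itemize}
\item Theorem \ref{thm:main} is a necessary and sufficient condition for limits of nonlocal stationary points to be minimizers. Kinks in the interior are harmless. Every kink on the boundary, and every corner of the domain, produces a false limit after a linear perturbation. The condition does not depend on the kernels.
\item Theorems \ref{thm:smooth} and \ref{thm:corner} describe the two ways of failing. At a smooth boundary point, the inward slope of $u$ can be as negative as $-\tau_D$ times its mean tangential slope. The constant $\tau_D\sim\sqrt{2D/\pi}$ is explicit and sharp. At a corner, the cone of gradients that the method accepts as optimal is always strictly larger than the true one.
\item Theorem \ref{thm:conv} proves convergence of projected nonlocal descent under differentiability on the boundary alone. Theorem \ref{thm:trap} shows that without it, both the deterministic and the stochastic method can be trapped on every convex domain. The objective and the open set of starting points do not depend on $n$.
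\end{itemize}

\subsection{Prior Work}
The convergence $\nabla_nu\to\nabla u$, locally uniformly for $C^1$ functions and in $L^p$ for Sobolev functions, is proved in \cite{menspec}. Theorems 2.5 and 2.6 of \cite{nagaraj} compare finitely many local and nonlocal steps for a $C^2$ objective, with iterates in a compact subset of $\Omega$. Our results are consistent with these. The stochastic analysis of \cite{nagaraj} uses its Lemma 2.7, by which $\nabla_nu(x)$ is an $\epsilon$-subgradient for large $n$. This is true at each fixed interior point, but we shall see that it is not uniform in $x$, and that this matters for the algorithm. Later work treats nonlocal descent as a biased stochastic gradient method \cite{brownne}, or uses a directional nonlocal gradient on $\R^D$ for noisy strongly convex objectives \cite{tdz}.

That an average of difference quotients over a full sphere is the gradient of a mollification goes back at least to \cite{ny}; see also \cite{fkm,ns}. In that literature the boundary is avoided, either by shrinking the feasible set or by evaluating $u$ outside it. Our Definition \ref{def:limit} is modeled on the mollifier subgradients of \cite{enw}, and the interior case of Theorem \ref{thm:main} is essentially known from there.

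In mechanics, the loss of accuracy caused by a truncated kernel is known as the surface effect \cite{lb}. Standard remedies are normalization by a shape tensor \cite{silling} and the addition of a boundary integral \cite{ferrand}. We shall see that only the second removes the false stationary points. Bertsekas \cite{bertsekas} pointed out that a non-diagonal scaling of the gradient can be incompatible with Euclidean projection. This is the mechanism at corners, where our contribution is that the scaling produced by \eqref{eq:grad} is always incompatible. Spurious boundary points of a different origin occur in Bregman methods \cite{cls}. We know of no earlier study of the stationary points of \eqref{eq:grad} near the boundary.

\subsection{Notation and Review}
Throughout, $D\ge2$, the set $\Omega\subset\R^D$ is nonempty, bounded, open and convex, and $\Pi$ is the projection onto $\bar\Omega$. The objective $u$ is convex and Lipschitz. We regard it as defined on $\R^D$, since it always has such an extension. We write $\partial u(x)$ for its subdifferential, $u'(x;h)$ for its directional derivative, and $u_p=u-\ip p\cdot$ for its linear perturbations.

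The tangent cone of $\bar\Omega$ at $x$ is $T_x$, and
\[T_x^*=\{q:\ip qh\ge0\text{ for all }h\in T_x\}\]
is the cone of inward normals. A boundary point is \emph{smooth} if $T_x$ is a half-space, and we then write $\nu(x)$ for the inward unit normal. Otherwise it is a \emph{corner}. Almost every boundary point of a convex set with interior is smooth \cite{schneider}. We set
\[
\partial_\Omega u(x)=\{p: x\text{ minimizes }u_p\text{ over }\bar\Omega\}=\{p:u'(x;\cdot)\ge\ip p\cdot\text{ on }T_x\}.
\]

Vectors are split as $x=(x',x_D)$, and $\HH=\{x_D>0\}$. The open ball of radius $r$ about $x$ is $B_r(x)$, with $B_r=B_r(0)$. The volume of the unit ball of $\R^k$ is $\omega_k$, and $\sigma$ is the uniform probability measure on the unit sphere $\Sph\subset\R^D$. The $\rho_n$ are radial probability densities with $\int_{\|h\|>r}\rho_n\to0$ for every $r>0$.

\subsection{Nonlocal Operators}
For an open convex set $E$ and $x\in\bar E$, we write $\nabla_n^Eu(x)$ for \eqref{eq:grad} with $E$ in place of $\Omega$. This field is continuous in $x$ and bounded by $D\Lip(u)$. On linear functions $\nabla_n$ acts by a matrix, $\nabla_n\ip p\cdot(x)=A_n(x)p$. For fixed $x\in\bar\Omega$, polar coordinates and dominated convergence give
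\begin{equation}\label{eq:limit}
\begin{split}
\nabla_nu(x)&\to\nabla_\infty u(x):=D\int_{T_x\cap\Sph}u'(x;\theta)\,\theta\,d\sigma(\theta),\\
A_n(x)&\to A(x):=D\int_{T_x\cap\Sph}\theta\otimes\theta\,d\sigma(\theta).
\end{split}
\end{equation}
The matrix $A(x)$ is positive definite. At an interior point, $\nabla_\infty u(x)$ is the Steiner point of $\partial u(x)$, which belongs to $\partial u(x)$ (see \cite{schneider}).

\subsection{Paper Organization}
Section \ref{sec:stat} classifies the limits of stationary points, and section \ref{sec:app} works out two examples. Section \ref{sec:descent} treats the descent methods and their correction. Section \ref{sec:conc} lists what remains open. The proofs are in the appendix, section \ref{sec:appendix}.

\section{Nonlocal Stationary Points}\label{sec:stat}
In \cite{nagaraj} the iterates are assumed to stay in the domain. We enforce this by projection:
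\begin{equation}\label{eq:gd}
x^{k+1}=\Pi\big(x^k-\alpha\nabla_nu(x^k)\big).
\end{equation}
We call $x\in\bar\Omega$ \emph{$n$-stationary} for $u$ if it is a fixed point of \eqref{eq:gd}, that is, if $\nabla_nu(x)\in T_x^*$. For $x\in\Omega$ this means $\nabla_nu(x)=0$. Stationary points exist by Brouwer's theorem.

\subsection{Classification of the Limits}
\begin{definition}\label{def:limit}
The set $\partial_\infty u(x)$ consists of all $p$ for which there are $n_j\to\infty$, $p_j\to p$ and $x_j\to x$ such that $x_j$ is $n_j$-stationary for $u_{p_j}$.
\end{definition}
Thus $\partial_\infty u(x)$ collects the perturbations for which the method can come to rest near $x$, while $\partial_\Omega u(x)$ collects those for which it should.

\begin{theorem}\label{thm:main}
Let $x\in\bar\Omega$. Then $\partial_\infty u(x)\subset\partial_\Omega u(x)$ if and only if one of the following holds:
\begin{itemize}
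\item $x\in\Omega$;
\item $x$ is a smooth boundary point and $u'(x;\cdot)$ is linear on $T_x$.
\end{itemize}
\end{theorem}

By compactness the theorem has a global form. The limit
\[
\lim_{n\to\infty}\ \sup\Big\{u_p(x)-\min_{\bar\Omega}u_p:\ \|p\|\le P,\ x\text{ is $n$-stationary for }u_p\Big\}=0
\]
holds for every $P$ if and only if $\partial\Omega$ is $C^1$ and $u|_{\bar\Omega}$ is differentiable at every point of $\partial\Omega$. Definition \ref{def:limit} lets the perturbation vary slightly with $n$. In all the examples below, the objective is fixed.

\subsection{Smooth Boundary Points}
At a smooth boundary point $x$, let $W_u(x)$ be the mean of $u'(x;e)$ over the unit tangent vectors $e$. This is half the mean width of the tangential projection of $\partial u(x)$, so it measures the size of the kink. Put
\[
\tau_D=\frac{2(D-1)\,\omega_{D-1}}{D\,\omega_D},\qquad\text{so that}\qquad\tau_2=\frac2\pi,\quad\tau_3=1,\quad\tau_D\sim\sqrt{\frac{2D}\pi}.
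\]

\begin{theorem}\label{thm:smooth}
Let $x$ be a smooth boundary point.
\begin{itemize}
\item[(a)] Suppose that $0\in\partial_\infty u(x)$. Then $u'(x;e)\ge0$ for every tangent vector $e$, and
\begin{equation}\label{eq:kkt}
u'(x;\nu(x))\ge-\tau_D\,W_u(x).
\end{equation}
\item[(b)] Choose coordinates with $x=0$ and $\nu(x)=e_D$, and let $u(y)=\|y'\|-ty_D$ with $0<t<\tau_D$. For all large $n$ there are points $x_n\in\Omega$ with $\nabla_nu(x_n)=0$, and $x_n\to x$.
\end{itemize}
\end{theorem}
In (b) we have $W_u(x)=1$ and $u'(x;\nu(x))=-t$. Hence $x$ is not a minimizer, and $\tau_D$ is the best constant in \eqref{eq:kkt} for every domain and every sequence of kernels. The points $x_n$ are zeros in the open domain, so they are not produced by the projection. They are also zeros of the normalized field $A_n^{-1}\nabla_nu$, although this field is exact on linear functions.

\subsection{Corners}
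At a corner, linear objectives are enough. A point $x$ minimizes $\ip g\cdot$ when $g\in T_x^*$, while the limiting nonlocal condition is $A(x)g\in T_x^*$. We call $x$ an \emph{$n$-attractor} if it has a neighborhood in $\bar\Omega$ from which \eqref{eq:gd}, with any $\alpha>0$, reaches $x$ in finitely many steps and stays there.

\begin{theorem}\label{thm:corner}
At every corner $x$, the cone $A(x)^{-1}T_x^*$ strictly contains $T_x^*$. If $T_x^*$ has interior points, as it does at a vertex of a polytope, then
\[\mathcal G_x=A(x)^{-1}(\interior T_x^*)\setminus T_x^*\]
is open and nonempty. For $g\in\mathcal G_x$, the point $x$ does not minimize $\ip g\cdot$ but is an $n$-attractor for all large $n$.
\end{theorem}

\section{Stylized Application: The Cube and the Ball}\label{sec:app}
Let $\Omega=(0,1)^D$ and $u(x)=x_1+\dots+x_D$, whose only minimizer is the origin. Take a vertex with $k$ coordinates equal to $1$, and reverse those axes. Both $T_x$ and $T_x^*$ become the positive orthant, and the gradient $g$ has $k$ entries $-1$ and $D-k$ entries $1$. If $X$ is a standard Gaussian vector, then $A(x)=\mathbb E[X\otimes X;\,X\in T_x]$. Since $\mathbb E|X_iX_j|=2/\pi$ for $i\ne j$,
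\[
2^D\,(A(x)g)_i=\Big(1-\frac2\pi\Big)g_i+\frac2\pi(D-2k).
\]
For $k<D/2$ this is at least $4/\pi-1>0$. By Theorem \ref{thm:corner} and its proof, \emph{every vertex with a smaller value than the center of the cube is an $n$-attractor for all large $n$}. For odd $D$ there are $2^{D-1}$ such vertices, and only one of them solves the problem.

Now let $\Omega=B_1$ and $u(x)=\epsilon\|x'\|-x_D$ with $\epsilon=2/\tau_D$. By Theorem \ref{thm:smooth}(b), zeros of $\nabla_nu$ converge to $-e_D$, where $u=1$. The minimum of $u$ on the closed ball is $-1$ and the maximum is $\sqrt{1+\epsilon^2}=1+O(1/D)$. In high dimension, the nonlocal gradient of a nearly linear convex function can therefore vanish where the function is nearly \emph{maximal}.

\section{Nonlocal Descent Methods}\label{sec:descent}
\subsection{Convergence}
When nothing is singular on the boundary, the method converges, whatever kinks $u$ has inside.
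\begin{theorem}\label{thm:conv}
Suppose that every boundary point is smooth and that $u:\R^D\to\R$ is differentiable at every point of $\partial\Omega$. For each $\epsilon>0$ and each large enough $n$ there is an $\alpha_0>0$ such that, for $0<\alpha<\alpha_0$, every sequence \eqref{eq:gd} satisfies
\[\limsup_{k\to\infty}u(x^k)\le\min_{\bar\Omega}u+\epsilon.\]
\end{theorem}

\subsection{Trapping}
A false stationary point might be unstable, or its basin might shrink to nothing as $n\to\infty$. The next result excludes both possibilities. It also covers the stochastic method of \cite{nagaraj}, which we write as
\begin{equation}\label{eq:sgd}
x^{k+1}=\Pi(x^k-\alpha g^k),\qquad g^k=D\,\frac{u(x^k+h^k)-u(x^k)}{\|h^k\|^2}\,h^k\,\mathbf 1_\Omega(x^k+h^k).
\end{equation}
The $h^k$ are independent with density $\rho_n$, so the conditional mean of $g^k$ is $\nabla_nu(x^k)$.

\begin{theorem}\label{thm:trap}
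Let $\rho_n(h)=n^D\rho(nh)$ for a radial probability density $\rho$, and let $x$ be any smooth boundary point. There is a convex Lipschitz function $u$, with a unique minimizer that lies in $\Omega$, having the following property. For every neighborhood $V$ of $x$ there are a nonempty open set $U\subset\Omega$ and constants $n_0,c,C>0$ such that, whenever $n\ge n_0$, $0<\alpha\le c/n$ and $x^0\in U$:
\begin{itemize}
\item the iterates \eqref{eq:gd} stay in $V$ forever;
\item the first $K$ iterates \eqref{eq:sgd} stay in $V$ with probability at least $1-CKe^{-c/(n\alpha)}$.
\end{itemize}
Both conclusions persist if we add to $u$ any function with a small enough Lipschitz constant.
\end{theorem}

The stochastic method of \cite{nagaraj} takes $\alpha$ proportional to $K^{-1/2}$ and returns the average $\bar x$ of $K$ iterates. For this choice $Ke^{-c/(n\alpha)}\to0$ as $K\to\infty$. Taking $V$ to be a small ball, we obtain for every $n\ge n_0$ and $x^0\in U$
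\[
\liminf_{K\to\infty}\ \mathbb E[u(\bar x)]-\min_{\bar\Omega}u\ \ge\ \tfrac12\Big(u(x)-\min_{\bar\Omega}u\Big)>0 .
\]
The right-hand side does not depend on $n$.

\subsection{A Corrected Nonlocal Gradient}
Let $\mu_n$ be the law of $\|h\|$ when $h$ has density $\rho_n$. We define the probability density
\[
Q_n=\int_0^\infty\frac{\mathbf 1_{B_r}}{\omega_Dr^D}\,\mu_n(dr),
\]
which also concentrates at the origin, and set
\[
\widehat\nabla_nu(x)=\frac{\nabla_nu(x)-\int_{\partial\Omega}Q_n(y-x)\,(u(y)-u(x))\,\nu(y)\,dS(y)}{\int_\Omega Q_n(y-x)\,dy}.
\]
This is a continuum form of the boundary-integral gradient used in particle methods \cite{ferrand}. It involves only values of $u$ on $\bar\Omega$.

\begin{proposition}\label{prop:fix}
Let $L=\Lip(u)$ and $\delta_n=\int\|h\|\rho_n(h)\,dh<\infty$. For all $x,z\in\bar\Omega$ we have $\|\widehat\nabla_nu(x)\|\le L$ and
\[u(z)\ge u(x)+\ip{\widehat\nabla_nu(x)}{z-x}-2L\delta_n.\]
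\end{proposition}
Every stationary point of the corrected field is therefore within $2L\delta_n$ of optimal in value, on any convex domain and for any convex Lipschitz objective. The proposition also supplies the uniform $\epsilon$-subgradient property required in Theorem 2.8 of \cite{nagaraj}.

\section{Concluding Remarks}\label{sec:conc}
For convex problems, the consistency of nonlocal descent is decided entirely on the boundary. Several questions remain. Theorem \ref{thm:trap} concerns steps that are short compared with the width of the kernel, and we do not know whether \eqref{eq:sgd} always converges when $\alpha\to0$ and $n\alpha\to\infty$. Theorem \ref{thm:conv} assumes differentiability of an extension of $u$, which is slightly more than the condition in Theorem \ref{thm:main}. Finally, we have not identified the limit of the trajectories as $n\to\infty$. By Theorem \ref{thm:trap}, it cannot always be the projected subgradient flow.

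\section{Appendix}\label{sec:appendix}
\subsection{Nonlocal Gradients Near a Boundary: More Background}
Given $x$ and $\eta>0$, we have $\partial u(y)\subset\partial u(x)+\bar B_\eta$ for all $y$ near $x$ (\cite{rock}, Corollary 24.5.1). Hence
\begin{equation}\label{eq:usc}
u(z)-u(y)\le u'(x;z-y)+\eta\|z-y\|\qquad\text{for all $y,z$ near $x$}.
\end{equation}
The first lemma is the divergence theorem argument of \cite{ny,fkm}, with the boundary term retained.

\begin{lemma}\label{lem:parts}
Let $E$ be open and convex with inward normal $\nu$, let $x\in\bar E$, and let $v$ be Lipschitz. Then
\[
\nabla_n^Ev(x)=\int_EQ_n(y-x)\nabla v(y)\,dy+\int_{\partial E}Q_n(y-x)\,(v(y)-v(x))\,\nu(y)\,dS(y).
\]
\end{lemma}
\begin{proof}
Assume $x=0$ and $v(0)=0$. In polar coordinates,
\[
\nabla_n^Ev(0)=\int_0^\infty\frac1{\omega_Dr^D}\int_{E\cap\partial B_r}v(y)\,\frac yr\,dS(y)\,\mu_n(dr).
\]
For all but countably many $r$, the set $\partial E\cap\partial B_r$ has zero area. The divergence theorem on $E\cap B_r$ then turns the inner integral into $\int_{E\cap B_r}\nabla v+\int_{\partial E\cap B_r}v\,\nu\,dS$. Now integrate in $r$. Fubini's theorem applies because $|v|\le r\Lip(v)$ on $B_r$ and, by convexity, $\partial E\cap B_r$ has no more area than $\partial B_r$.
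\end{proof}

Let $E$ be a translate of $\HH$ and $x\in\bar E$. The surface term is then parallel to $e_D$. On linear functions, $\nabla_n^E$ acts at $x$ by the matrix $\operatorname{diag}(m,\dots,m,a)$, where
\begin{equation}\label{eq:ma}
m=\int_{E-x}Q_n\in[\tfrac12,1],\qquad a=D\int_{E-x}\frac{h_D^2}{\|h\|^2}\rho_n(h)\,dh\in[\tfrac12,1].
\end{equation}
Both numbers equal $\frac12$ when $x\in\partial E$. The divergence theorem for $\|y'\|$ on $\HH\cap B_1$ also gives
\begin{equation}\label{eq:tau}
D\int_{\Sph\cap\HH}\|\theta'\|\,\theta_D\,d\sigma=\frac1{\omega_D}\int_{\|y'\|<1}\|y'\|\,dy'=\frac{\tau_D}2 .
\end{equation}

At a smooth boundary point we always use coordinates in which the point is $0$ and its inward normal is $e_D$. Near $0$ we then have $\Omega=\{x_D>\gamma(x')\}$, where $\gamma$ is convex, $\gamma(0)=0$ and $\nabla\gamma(0)=0$. For $x$ near $0$, put $\HH_x=\{y:y_D>\gamma(x')\}$.

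\begin{lemma}\label{lem:flat}
Let $\eta>0$. For every small enough $r$, the function $\gamma$ is $\eta$-Lipschitz on $\{\|x'\|<2r\}$, and $\|q'\|\le\eta q_D$ for all $x\in\bar\Omega\cap B_r$ and $q\in T_x^*$. Moreover, for all large $n$, all such $x$ and all Lipschitz $v$,
\[\|\nabla_nv(x)-\nabla_n^{\HH_x}v(x)\|\le\eta\Lip(v).\]
\end{lemma}
\begin{proof}
By \eqref{eq:usc} applied to $\gamma$, its Lipschitz constant $\beta$ on $\{\|x'\|<2r\}$ tends to $0$ with $r$. This gives the first two assertions. Suppose $\|h\|<r$ and $x+h$ lies in exactly one of $\Omega$ and $\HH_x$. Then $|h_D+x_D-\gamma(x')|\le\beta\|h\|$. For fixed $\|h\|$, this confines $h_D/\|h\|$ to an interval of length $2\beta$. The $\sigma$-measure of such a zone tends to $0$ with $\beta$, uniformly in its position. The remaining $h$ contribute at most $D\Lip(v)\int_{\|h\|\ge r}\rho_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
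We use Theorem \ref{thm:smooth}(a) and the first assertion of Theorem \ref{thm:corner}, which are proved independently below.
\begin{proof}
\textbf{Sufficiency.} Let $p\in\partial_\infty u(x)$. Replacing $u$ by $u_p$, we may assume $p=0$. If $x\in\Omega$, the sequences of Definition \ref{def:limit} satisfy $\nabla_{n_j}u(x_j)\to0$. The kernels concentrate, so also $\nabla^{\R^D}_{n_j}u(x_j)\to0$. By Lemma \ref{lem:parts} this vector equals $\int Q_{n_j}(y-x_j)\nabla u(y)\,dy$, whose distance from the closed convex set $\partial u(x)$ tends to $0$. Hence $0\in\partial u(x)$.

Suppose next that $x$ is a smooth boundary point and $u'(x;\cdot)$ is linear on $T_x$. By Theorem \ref{thm:smooth}(a), this linear function is nonnegative on the tangent hyperplane, so it vanishes there. Then $W_u(x)=0$, and \eqref{eq:kkt} gives $u'(x;\nu(x))\ge0$. Thus $u'(x;\cdot)\ge0$ on $T_x$, as required.

\textbf{Necessity.} Let $x\in\partial\Omega$ and $q\in T_x^*$. For large $n$ we may define $p_n=A_n(x)^{-1}(\nabla_nu(x)-q)$, and $x$ is $n$-stationary for $u_{p_n}$. By \eqref{eq:limit},
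\begin{equation}\label{eq:contains}
A(x)^{-1}\big(\nabla_\infty u(x)-T_x^*\big)\subset\partial_\infty u(x).
\end{equation}

\emph{Case 1: $u'(x;\cdot)$ is not linear on $T_x$.} The vector $p=A(x)^{-1}\nabla_\infty u(x)$ lies in $\partial_\infty u(x)$. For a nonzero $q\in T_x^*$ it satisfies
\[\int_{T_x\cap\Sph}\big(u'(x;\theta)-\ip p\theta\big)\ip q\theta\,d\sigma=0 .\]
The second factor is positive on the interior of $T_x$. If $p$ belonged to $\partial_\Omega u(x)$, the first factor would be nonnegative, and hence identically zero. This is excluded in the present case.

\emph{Case 2: $u'(x;\cdot)=\ip g\cdot$ on $T_x$, and $x$ is a corner.} Here $\partial_\Omega u(x)=g-T_x^*$, while the left side of \eqref{eq:contains} is $g-A(x)^{-1}T_x^*$. The latter set is strictly larger by Theorem \ref{thm:corner}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}
\begin{proof}
\textbf{Part (a).} Take $n_j,p_j,x_j$ from Definition \ref{def:limit}, and let $G_j=\nabla_{n_j}^{\HH_{x_j}}u(x_j)$. Since $p_j\to0$, stationarity and Lemma \ref{lem:flat} give
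\[G_j'\to0,\qquad\liminf_j\,(G_j)_D\ge0.\]
Let $m_j,a_j$ be the corresponding numbers \eqref{eq:ma}, and fix $\eta>0$. For a unit tangent vector $e$, Lemma \ref{lem:parts} and \eqref{eq:usc} give $\ip{G_j}e\le m_j(u'(0;e)+\eta)+o(1)$. As $m_j\ge\frac12$ and $\eta$ is arbitrary, $u'(0;e)\ge0$.

For the normal component, write $u(x_j+h)-u(x_j)=I_1+I_2$, where
\[I_1=u(x_j+h_De_D)-u(x_j),\qquad I_2=u(x_j+h)-u(x_j+h_De_D).\]
Up to an error $o(1)$ in $G_j$, we need only consider $h$ so small that \eqref{eq:usc} applies. For either sign of $h_D$ it gives
\[I_1h_D\le(u'(0;e_D)+\eta)\,h_D^2.\]
The region of integration and the weight $h_D\rho_{n_j}(h)/\|h\|^2$ are invariant under orthogonal maps of $h'$. We may therefore replace $I_2$ by its mean over the directions of $h'$. This mean is at least $0$ by convexity, and at most $(W_u(0)+\eta)\|h'\|$ by \eqref{eq:usc}. We use the first bound where $h_D<0$ and the second where $h_D>0$. With \eqref{eq:tau} we obtain
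\[
(G_j)_D\le a_j\big(u'(0;e_D)+\eta\big)+\frac{\tau_D}2\big(W_u(0)+\eta\big)+o(1).
\]
If $u'(0;e_D)\ge0$, then \eqref{eq:kkt} is trivial. Otherwise it follows from $a_j\ge\frac12$ on letting $j\to\infty$ and then $\eta\to0$.

\textbf{Part (b).} Let $F_n=\nabla_n^\HH u$ and $y(x)=(x',x_D-\gamma(x'))$. The increments $u(x+h)-u(x)$ do not depend on $x_D$, so $\nabla_n^{\HH_x}u(x)=F_n(y(x))$. For $\lambda\ge0$, define
\[
\big(\phi(\lambda),\psi(\lambda)\big)=D\int_{\Sph\cap\HH}\big(\|\lambda e_1+\theta'\|-\lambda\big)\,(\theta_1,\theta_D)\,d\sigma .
\]
Both functions are continuous and bounded. Pairing $\theta_1$ with $-\theta_1$ shows that $\phi(0)=0$ and $\phi>0$ on $(0,\infty)$. Also $\phi(\lambda)\to\frac12$ as $\lambda\to\infty$, and $\psi(0)=\tau_D/2>t/2$ by \eqref{eq:tau}. Hence there are $N,c>0$ with $N\phi+\psi-t/2\ge c$ on $[0,\infty)$. For every unit tangent vector $e$, every $s\ge0$ and every $n$, it follows that
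\begin{equation}\label{eq:bottom}
\ip{F_n(se)}{Ne+e_D}=\int_0^\infty\Big(N\phi(s/r)+\psi(s/r)-\frac t2\Big)\mu_n(dr)\ge c .
\end{equation}

Fix a small $\ell>0$ and consider the cylinder $Z=\{\|y'\|\le\ell,\ 0\le y_D\le\ell\}$. By Lemma \ref{lem:parts}, as $n\to\infty$, we have $\ip{F_n'(y)}{y'}\ge\ell/2-o(1)$ uniformly on the side of $Z$. Comparison with $\nabla_n^{\R^D}u$ shows that $(F_n)_D\to-t$ uniformly on the top. Regard $G=\nabla_nu$ as a function of $y\in Z$. By Lemma \ref{lem:flat}, for small $\ell$ and large $n$,
\[\|G-F_n\|<\min\{c/(N+1),\,1/4,\,t/2\}\quad\text{on }Z.\]
Therefore $\ip{G'}{y'}>0$ on the side and $G_D<0$ on the top. By \eqref{eq:bottom}, each point of the bottom satisfies $\ip{G'}{y'}>0$ or $G_D>0$. (At $y=0$, use both $e$ and $-e$.)

Thus no convex combination of $G(y)$ and $(y',\ell/2-y_D)$ vanishes on $\partial Z$. The second field has Brouwer degree $-1$, so $G$ has a zero in the interior of $Z$, which corresponds to a point of $\Omega$. Since $\ell$ can be arbitrarily small, the zeros can be chosen to converge to $0$.
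\end{proof}

\subsection{Proof of Theorem \ref{thm:corner}}
\begin{proof}
Write $T=T_x$ and $A=A(x)$. For any radial kernel, $Aw$ is the nonlocal gradient at $0$ of $\ip w\cdot$ over the interior of $T$. We choose a Gaussian kernel, so that the associated density $Q$ is positive everywhere. Lemma \ref{lem:parts} gives
\begin{equation}\label{eq:cone}
Aw=mw+\int_{\partial T}Q(y)\,\ip wy\,\nu(y)\,dS(y),\qquad m=\int_TQ>0 ,
\end{equation}
where $\nu$ now denotes the inward normal of $T$. Each $\nu(y)$ lies in $T^*$, so $AT^*\subset T^*$.

To see that the inclusion is strict, let $z$ be a smooth boundary point of $T$, with normal $\nu_0\in T^*$. Then $\ip{\nu_0}z=0$. Suppose that $\nu_0=Aw$ for some $w\in T^*$. Taking the inner product of \eqref{eq:cone} with $z$ gives
\[0=m\ip wz+\int_{\partial T}Q(y)\,\ip wy\,\ip{\nu(y)}z\,dS(y),\]
in which all factors are nonnegative. First, $\ip wz=0$. So $w$ is an inward normal at $z$, and hence a positive multiple of $\nu_0$. Second, almost every smooth $y\in\partial T$ satisfies $\ip{\nu_0}y=0$ or $\ip{\nu(y)}z=0$. In the former case $\nu_0$ is a normal at $y$, and in the latter $\nu(y)$ is a normal at $z$. Either way $\nu(y)=\nu_0$. The distributional gradient of $\mathbf 1_T$ is then parallel to $\nu_0$, so $T$ is a half-space. This contradicts the assumption that $x$ is a corner. Hence $AT^*\ne T^*$, which proves the first assertion.

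If $T^*$ has interior points, it is the closure of its interior. So the open set $\mathcal G_x$ is nonempty. Let $u=\ip g\cdot$ with $Ag\in\interior T^*$. For large $n$, \eqref{eq:limit} and continuity give $r,\beta>0$ such that the closed ball of radius $\beta$ about $\nabla_nu(y)$ lies in $T^*$ for every $y\in\bar\Omega\cap B_r(x)$. Now $\Pi(x-\alpha q)=x$ for all $q\in T^*$, and $\Pi$ is nonexpansive. For such $y$, therefore,
\[
\|\Pi(y-\alpha\nabla_nu(y))-x\|\le\min_{q\in T^*}\|y-x-\alpha(\nabla_nu(y)-q)\|\le\big(\|y-x\|-\alpha\beta\big)_+ .
\]
So $x$ is an $n$-attractor. It is not a minimizer when $g\notin T^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}
\begin{proof}
Let $\Phi_n(x)=u(0)+\int Q_n(h)\,(u(x+h)-u(h))\,dh$. This function is convex and $C^1$, it converges to $u$ uniformly on $\bar\Omega$, and $\nabla\Phi_n=\nabla_n^{\R^D}u$ by Lemma \ref{lem:parts}. We claim that, uniformly as $n\to\infty$,
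\begin{equation}\label{eq:lyap}
\begin{aligned}
\ip{\nabla_nu}{\nabla\Phi_n}&\ge\tfrac12\|\nabla\Phi_n\|^2-o(1)&&\text{on }\bar\Omega,\\
\nabla_nu&=\tfrac12\nabla\Phi_n+o(1)&&\text{on }\partial\Omega.
\end{aligned}
\end{equation}
By compactness it suffices to check this along sequences $x_j\to x$ and $n_j\to\infty$. If $x\in\Omega$, the two gradients differ by $o(1)$. If $x\in\partial\Omega$, then by \eqref{eq:usc} the function $u-\ip{\nabla u(x)}\cdot$ has an arbitrarily small Lipschitz constant near $x$. So $\nabla\Phi_{n_j}(x_j)\to\nabla u(x)$, and Lemma \ref{lem:flat} gives
\[\nabla_{n_j}u(x_j)=\operatorname{diag}(m_j,\dots,m_j,a_j)\nabla u(x)+o(1).\]
The claim follows from \eqref{eq:ma}.

Let $\Delta$ be the diameter of $\Omega$, and let $x^*$ minimize $\Phi_n$ over $\bar\Omega$. Suppose $\Phi_n(x)\ge\Phi_n(x^*)+\epsilon$, and put $g=\nabla\Phi_n(x)$. Then $\ip g{x^*-x}\le-\epsilon$ and $\|g\|\ge\epsilon/\Delta$. Let $x^+$ be the successor of $x$ under \eqref{eq:gd}. Below, $o(1)$ denotes a quantity that is small, uniformly in $x$, when $n$ is large and $\alpha$ is small depending on $n$.

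If $x^+\in\Omega$, the projection is inactive, and \eqref{eq:lyap} gives
\[\ip g{x^+-x}\le-\alpha\Big(\frac{\epsilon^2}{2\Delta^2}-o(1)\Big).\]
Otherwise $x$ lies within $\alpha D\Lip(u)$ of $\partial\Omega$. By \eqref{eq:lyap} and uniform continuity of both gradients, $x^+$ lies within $\alpha\,o(1)$ of $\hat x=\Pi(x-\alpha g/2)$. The point $\hat x$ minimizes $\ip g{y-x}+\|y-x\|^2/\alpha$ over $y\in\bar\Omega$. Testing with $y=x+\frac{\alpha\epsilon}{2\Delta^2}(x^*-x)$ gives $\ip g{\hat x-x}\le-\alpha\epsilon^2/(4\Delta^2)$.

In both cases $\Phi_n(x^+)\le\Phi_n(x)-\alpha\epsilon^2/(8\Delta^2)$ for large $n$ and small $\alpha$. No step from any point raises $\Phi_n$ by more than $\alpha D\Lip(u)^2$. Hence eventually
\[\Phi_n(x^k)\le\Phi_n(x^*)+\epsilon+\alpha D\Lip(u)^2.\]
Since $\Phi_n\to u$ uniformly, the theorem follows on replacing $\epsilon$ by $\epsilon/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:trap}}
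We construct a polytope with an inward drift near each face other than the one on the boundary. We then apply a drift argument of a standard type (compare \cite{hajek}).
\begin{proof}
\textbf{Step 1: the half-space model.} For $t>0$ to be chosen, let
\[u_0(x)=|x_1+x_D|+\sum_{1<l<D}|x_l|-tx_D .\]
Let $F=\nabla_1^\HH u_0$, let $F^0$ be the same field for the function $|x_1+x_D|$, and let $Q=Q_1$. By homogeneity, $\nabla_n^\HH u_0(y)=F(ny)$.

We compute with Lemma \ref{lem:parts}. The field $F^0(z)$ depends only on $(z_1,z_D)$, and only its components $1$ and $D$ are nonzero. The term $|x_l|$ contributes only to $F_l$ and $F_D$, and its contribution to $F_D$ is nonnegative by symmetry and convexity. The last term contributes $-ta\,e_D$ with $a\le1$. Hence
\[F_1=F_1^0,\qquad F_D\ge F_D^0-t .\]
For $z_D=0$ and $z_1=\lambda$ we have $F_1^0=\phi(\lambda)$ and $F_D^0=\phi(\lambda)+b(\lambda)$, where now
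\[
\phi(\lambda)=\int_\HH Q(h)\sgn(\lambda+h_1+h_D)\,dh,\qquad b(\lambda)=\int_{\partial\HH}Q(h)\,(|h_1|-|\lambda|)_+\,dS .
\]
Both functions are continuous, $\phi$ is nondecreasing, and $\phi(0)=\frac38-\frac18=\frac14$. The density $Q$ is positive on a ball $B_R$, with $0<R\le\infty$, and vanishes outside it. So $b\ge0$ everywhere and $b>0$ on $(-R,R)$.

As $\lambda\downarrow-R$, the set $\{h\in\HH\cap B_R:h_1+h_D>-\lambda\}$ decreases to a subset of the quadrant $\{h_1>0,\,h_D>0\}$ that omits a neighborhood of $0$. Its $Q$-mass is therefore eventually below $\frac14$, and then $\phi(\lambda)<0$. Thus the smallest zero $\lambda_*$ of $\phi$ lies in $(-R,0)$, and $\phi+b$ has a positive infimum on $[\lambda_*,\infty)$. We can now fix $\lambda_0<\lambda_1<\lambda_*$ and $t\in(0,\frac1{20})$ with
\[\phi+b\ge5t\ \text{ on }[\lambda_0,\infty),\qquad\phi\le-5t\ \text{ on }[\lambda_0,\lambda_1].\]

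Far from its kink, each absolute value in $u_0$ is linear on a large ball. By \eqref{eq:ma} there is a $\Lambda\ge1$ such that, for $z\in\bar\HH$,
\[
F_1^0,F_D^0\ge\tfrac14\ \text{ if }z_1\ge\Lambda,\qquad\pm F_l\ge\tfrac14\ \text{ if }\pm z_l\ge\Lambda\quad(1<l<D).
\]
By continuity there is a $d>0$ such that, for $0\le z_D\le4d$,
\[
F_D^0\ge4t\ \text{ if }z_1\in[\lambda_0,\Lambda],\qquad F_1\le-4t\ \text{ if }z_1\in[\lambda_0,\lambda_1].
\]
Put $M=D(\Lip(u_0)+1)$, and fix $\kappa\in(0,1)$ with $\kappa\Lambda\le d$, $\kappa|\lambda_0|\le d$ and $\kappa M\le t$.

Given $\epsilon>0$ and $n\ge\Lambda/\epsilon$, consider the following linear forms $f$, each of norm at most $2$, with levels $s_f<S_f$:
\[
\begin{array}{c|ccc}
f(z)&-z_1&z_D-\kappa z_1&z_1\ \text{ and }\ \pm z_l\ \ (1<l<D)\\\hline
s_f&-\lambda_1&2d&n\epsilon\\
S_f&-\lambda_0&3d&2n\epsilon
\end{array}
\]
Let $P=\{z\in\bar\HH:f(z)\le S_f\text{ for all }f\}$. A point of $P$ with $z_1\le\Lambda$ has $z_D\le4d$. So $F_D\ge3t$ and $F_D-\kappa F_1\ge2t$ throughout $P$. Together with the other bounds above, this shows for every $f$ that
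\begin{equation}\label{eq:drift}
z\in P\ \text{ and }\ f(z)>s_f\quad\Longrightarrow\quad f(F(z))\ge2t .
\end{equation}

\textbf{Step 2: transfer to $\Omega$.} For small $s>0$ the point $x^*=s(e_D-e_1)$ lies in $\Omega$, and $u_0(x^*)=-ts$. Define
\[u(x)=\max\Big\{u_0(x),\ -\frac{ts}2+\frac t4\|x-x^*\|\Big\}.\]
Then $x^*$ is the unique minimizer of $u$, we have $\Lip(u)\le\Lip(u_0)$, and $u=u_0$ near $0$. Put
\[
\eta=\frac{\min\{t,\,d,\,\lambda_1-\lambda_0\}}{4M+4},\qquad y(x)=x+\gamma(x')(e_1-e_D).
\]
Note that $S_f-s_f\ge(4M+4)\eta$ for every $f$. The function $u_0$ has the same increments at $x$ and at $y(x)$, and $\HH_x-x=\HH-y(x)$. Thus $\nabla_n^{\HH_x}u_0(x)=F(ny(x))$.

By Lemma \ref{lem:flat} we may fix $r$ with $B_r\subset V$ such that the first two assertions of that lemma hold and, for large $n$,
\begin{equation}\label{eq:close}
\|\nabla_nu(x)-F(ny(x))\|\le\eta\qquad\text{on }\bar\Omega\cap B_r .
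\end{equation}
We can arrange this with $\eta/2$ in place of $\eta$. It then survives the addition to $u$ of any function with Lipschitz constant at most $\eta/(2D)$. The rest of the proof uses only \eqref{eq:close} and $D\Lip(u)\le M$, so it covers these perturbations as well.

Let $\epsilon=r/(12D)$. For large $n$ we have $P\subset\bar B_{3Dn\epsilon}$, and $\|x\|\le2\|y(x)\|$ on $B_r$. Hence $x\in B_r$ and $ny(x)\in P$ together imply $\|x\|\le r/2$. Finally, set
\[U=\{x\in\Omega\cap B_r:\ y_D(x)<\kappa y_1(x),\ \ |y_l(x)|<\epsilon\text{ for }l<D\}.\]
This open set does not depend on $n$. It is nonempty, because it contains the points just above the graph of $\gamma$ over small positive multiples of $e_1$. Every $x\in U$ satisfies $f(ny(x))\le s_f$ for all $f$.

\textbf{Step 3: no face is crossed.} Let $\delta=n\alpha\le\eta$, with $n$ so large that $\eta M/n<r/2$. Consider any sequence $x^{k+1}=\Pi(x^k-\alpha g^k)$ with $x^0\in U$ and $\|g^k\|\le M$. Assume that the errors $\xi^k=g^k-\nabla_nu(x^k)$ satisfy
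\begin{equation}\label{eq:noise}
\Big\|\sum_{k=i}^{j-1}\xi^k\Big\|\le\eta\Big(j-i+\frac1\delta\Big)\qquad\text{for all }0\le i<j\le K .
\end{equation}
We claim that $x^k\in B_r$ and $z^k:=ny(x^k)\in P$ for all $k\le K$.

Suppose $j$ is the first index at which this fails. Then $\|x^{j-1}\|\le r/2$, so $x^j\in B_r$, and hence $f(z^j)>S_f$ for some $f$. Let $i-1$ be the last index before $j$ with $f(z^{i-1})\le s_f$. Each step moves $z^k$ by at most $2M\eta$, so $f(z^i)\le s_f+4M\eta$.

For $i\le k<j$, write $x^{k+1}=x^k-\alpha g^k+q^k$, where $q^k\in T^*_{x^{k+1}}$ and $\|q^k\|\le\alpha M$. If $f$ does not involve $z_D$, then $|f(q^k)|\le\eta\alpha M$ by Lemma \ref{lem:flat}. If $f(z)=z_D-\kappa z_1$, then $z_D^k>2d+\kappa\lambda_0\ge d$. In that case $z_D^{k+1}>0$, so $x^{k+1}\in\Omega$ and $q^k=0$. The term $\gamma(x')(e_1-e_D)$ changes $f(y(x))$ by at most $2\eta\alpha M$ per step. With \eqref{eq:drift} and \eqref{eq:close}, we get
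\[
f(z^{k+1})-f(z^k)\le\delta\big(-f(g^k)+3M\eta\big)\le\delta\big(-2t+(3M+2)\eta-f(\xi^k)\big).
\]
Summing over $i\le k<j$ and using \eqref{eq:noise},
\[
f(z^j)-f(z^i)\le\delta(j-i)\big(-2t+(3M+4)\eta\big)+2\eta\le2\eta .
\]
Thus $f(z^j)\le s_f+(4M+2)\eta<S_f$, a contradiction. This proves the claim. For \eqref{eq:gd} all $\xi^k$ vanish, so those iterates stay in $V$ forever.

\textbf{Step 4: the stochastic method.} For \eqref{eq:sgd}, the $\xi^k$ are martingale differences of norm at most $2M$. We apply the Azuma--Hoeffding inequality to each coordinate. For a given pair with $j-i=N$, the bound \eqref{eq:noise} fails with probability at most
\[
2D\exp\Big(-\frac{\eta^2(N+1/\delta)^2}{8DM^2N}\Big)\le2D\exp\Big(-\frac{\eta^2}{8DM^2}\Big(N+\frac2\delta\Big)\Big).
\]
Summing over $N\ge1$ and $0\le i<K$ gives at most $CKe^{-c/\delta}$, where $c=\eta^2/(4DM^2)\le\eta$. Step 3 completes the proof.
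\end{proof}

\subsection{Proof of Proposition \ref{prop:fix}}
\begin{proof}
By Lemma \ref{lem:parts}, $\widehat\nabla_nu(x)=\mathbb E[\nabla u(Y)]$, where $Y$ has density proportional to $Q_n(y-x)\mathbf 1_\Omega(y)$. This gives the bound on the norm. Almost surely,
\[
u(z)\ge u(Y)+\ip{\nabla u(Y)}{z-Y}\ge u(x)+\ip{\nabla u(Y)}{z-x}-2L\|Y-x\|.
\]
Since $\Omega$ is convex, the fraction of $\partial B_r(x)$ lying in $\Omega$ is nonincreasing in $r$. Reweighting a distribution on $(0,\infty)$ by a nonincreasing function cannot increase its mean. Hence $\mathbb E\|Y-x\|\le\int\|h\|Q_n(h)\,dh\le\delta_n$, and taking expectations finishes the proof.
\end{proof}

\end{document}
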